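# A Trichotomy for Data-Driven Fortet–Mourier Metrics of Regular Quasi-Self-Similar Distributions of Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a compactly supported, Ahlfors $d$-regular distribution on $\mathbb R^s$, the order of the expected Fortet–Mourier (FM) or Wasserstein distance to the empirical distribution of $N$ samples is known unless $d=2$. In that case the general bounds $N^{-1/2}$ and $N^{-1/2}\log N$ do not meet. We relate the missing logarithm to the translation symmetries of blow-ups of the distribution. For a 2-regular distribution, let $\kappa\in\{0,1,2\}$ be the largest dimension of a subspace that leaves some blow-up limit invariant. We prove that the expected distance is at least of order $N^{-1/2}(\log N)^{1-\kappa/4}$, and that this is its exact order when the support is quasi-self-similar. Exactly three logarithmic exponents therefore occur in that class: $1/2$, $3/4$ and $1$. Moreover, every 2-regular distribution with error $o(N^{-1/2}(\log N)^{3/4})$ has a flat tangent measure at almost every point. We apply the results to self-similar sets, to certain mixtures with unbounded support, and to the radius of FM ambiguity sets.

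**Keywords:** Fortet–Mourier metric; empirical distribution; optimal matching; tangent measure; distributionally robust optimization

**MSC:** 60B10; 49Q22; 28A80; 90C15

## 1. Introduction

The distance between a distribution $P$ and its empirical distribution $P_N$ controls the error of sample-based optimization. FM metrics are the usual choice in the stability theory of stochastic programs [1]. Chen, Hu and Jiang [2] estimated them on arbitrary support sets $\Xi\subseteq\mathbb R^s$ by comparison with the Wasserstein metric and the bounds of Fournier and Guillin [3]. These are upper estimates in terms of the ambient dimension. They leave open which features of the support determine the true rate.

The first such feature is the intrinsic dimension. Suppose that balls of radius $r$ centered in a compact support have mass comparable to $r^d$. Covering arguments then give the order $N^{-1/2}$ for $0<d<2$ and $N^{-1/d}$ for $d>2$ [4–6]. For $d=2$ they only place the error between $N^{-1/2}$ and $N^{-1/2}\log N$.

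The critical case is understood in special geometries. Ajtai, Komlós and Tusnády [7] found the order $N^{-1/2}(\log N)^{1/2}$ for the square. Later proofs and extensions use Fourier analysis or elliptic equations on cubes and smooth surfaces [8–10]. On Cantor sets, where transport essentially takes place on a tree, the full factor $\log N$ can occur; compare [11]. These methods do not apply to a general two-dimensional set, which has neither a smooth structure nor a tree structure.

This study treats general Ahlfors 2-regular distributions with compact support in any $\mathbb R^s$. Its contributions are as follows.

- We show that the Ajtai–Komlós–Tusnády lower bound holds for all of them.
- We prove two rigidity statements. The error is at least of order $N^{-1/2}(\log N)^{3/4}$ unless almost every point has a flat tangent measure. It is of order $N^{-1/2}\log N$ unless almost every point has a tangent measure that is invariant along a line.
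- We prove a trichotomy. The smallest normalized error among the restrictions of $P$ to balls has order $N^{-1/2}(\log N)^{1-\kappa/4}$, where $\kappa\in\{0,1,2\}$ is a geometric index. For quasi-self-similar supports, this is the order of the error itself.
- We thereby complete the list of rates for natural measures on self-similar sets with the open set condition. For instance, the Sierpiński tetrahedron has rate $N^{-1/2}\log N$, although it is connected and contains segments.

The exponent $3/4$ is known from the Leighton–Shor theorem on the *longest* edge of a matching in the square [12]. Here it arises for the *average* cost. Our upper bound uses the ellipsoid method of matching theory [13].

The main work is in the lower bounds. We compare an optimal transport flow, at each scale, with a constant vector times $P$, using coefficients modeled on Tolsa's $\alpha$-numbers [14]. The qualitative principle that a divergence constraint forces invariant tangent measures is known in geometric measure theory [15,16]. We develop a quantitative version for flows whose divergence is sampling noise.

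Section 2 collects definitions and elementary facts. Section 3 states the convergence results, Section 4 gives applications, and Section 5 concludes. The main proofs are in Appendix A.

## 2. Prerequisites

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $N$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Definition 1.** *For $p\ge1$, let $\mathcal G_p$ consist of the functions $g:\Xi\to\mathbb R$ with*
$$|g(\xi)-g(\xi')|\le\max\{1,|\xi|,|\xi'|\}^{p-1}|\xi-\xi'|.$$
*The FM metric of order $p$ is $\zeta_p(P,Q)=\sup_{g\in\mathcal G_p}\int g\,d(P-Q)$. The Wasserstein metric is $\mathbb D_W=\zeta_1$.*

If $\Xi\subseteq B(0,R)$ with $R\ge1$, then
$$\mathbb D_W\le\zeta_p\le R^{p-1}\mathbb D_W.\tag{1}$$
The first inequality needs no boundedness.

**Definition 2.** *A distribution $P$ is **2-regular** if its support $\Xi$ is compact, has positive diameter, and*
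$$C_0^{-1}r^2\le P(B(x,r))\le C_0r^2\qquad(x\in\Xi,\ 0<r\le\operatorname{diam}\Xi).$$
*The support is **quasi-self-similar** if there is $L$ such that, for all such $x$ and $r$, some map $S:\Xi\to\Xi\cap B(x,r)$ satisfies*
$$L^{-1}r|\xi-\xi'|\le|S\xi-S\xi'|\le Lr|\xi-\xi'|.$$

A 2-regular distribution is comparable to the Hausdorff measure $\mathcal H^2$ on its support.

**Definition 3.** *The **blow-ups** of $P$ are the measures $P_{x,r}(A)=r^{-2}P(x+rA)$. For nonempty $X\subseteq\Xi$, let $\operatorname{Tan}(X)$ be the set of vague limits of $P_{x_i,r_i}$ with $x_i\in X$ and $r_i\to0$. Let $\kappa(X)$ be the largest dimension of a linear subspace whose translations leave some member of $\operatorname{Tan}(X)$ invariant. We write $\kappa(x)=\kappa(\{x\})$ and $\kappa=\kappa(\Xi)$.*

The members of $\operatorname{Tan}(\{x\})$ are the tangent measures at $x$. A measure is **flat** if it is a positive multiple of area on a two-dimensional plane. The following facts are standard; see [17] (Chapter 14) and [18] (Chapter 8).

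**Lemma 1.** *Let $P$ be 2-regular.*

*(i) Every sequence $P_{x_i,r_i}$ with $x_i\in\Xi$ and $r_i\to0$ has a vaguely convergent subsequence. The limit $m$ satisfies $m(B(v,r))\asymp r^2$ for all $v\in\operatorname{supp}m$ and $r>0$. Along the subsequence, the supports converge to $\operatorname{supp}m$ in the sense of Kuratowski.*

*(ii) Let $X=\Xi$, or $X=\{x\}$ with $x$ outside a $P$-null set. If $m\in\operatorname{Tan}(X)$, then every tangent measure of $m$ at a point of its support belongs to $\operatorname{Tan}(X)$, up to a positive factor.*

For $X=\Xi$, part (ii) is a diagonal argument. For $X=\{x\}$, it is Preiss's theorem [17] (Theorem 14.16). We call the points where it holds **typical**.

Quadratic growth gives $\kappa(x)\le\kappa\le2$. A limit that is invariant under a plane is carried by finitely many parallel planes, so it has a flat tangent measure. Hence, for $X$ as in (ii), $\kappa(X)=2$ exactly when $\operatorname{Tan}(X)$ contains a flat measure.

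For a distribution $Q$, let $Q_N$ be the empirical distribution of $N$ iid samples, and put
$$\omega_N(Q)=\mathbb E[\mathbb D_W(Q,Q_N)].$$

**Lemma 2.** *Let $Q,Q'$ have finite first moments. Then $\omega_N(Q)$ is nonincreasing in $N$, and*
$$|\omega_N(Q)-\omega_N(Q')|\le2\mathbb D_W(Q,Q').\tag{2}$$
*If $aQ\le Q'$ with $0<a\le1/2$, then*
$$a\,\omega_N(Q)\le\omega_N(Q')+N^{-1/2}\mathbb D_W(Q,Q').\tag{3}$$

**Proof.** The measure $Q_{N+1}$ is the average of its leave-one-out versions, so convexity gives monotonicity. Coupling the samples gives (2).

For (3), write $Q'=aQ+(1-a)Q''$, and let $M$ be the binomial number of samples drawn from the first component. Averaging over the positions of the other samples turns $N(Q'_N-Q')$ into
$$M(Q_M-Q)+(M-aN)(Q-Q'').$$
Apply Jensen's inequality together with $\omega_M\ge\omega_N$, $\mathbb E|M-aN|\le\sqrt N/2$ and $\mathbb D_W(Q,Q'')\le2\mathbb D_W(Q,Q')$. □

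## 3. Convergence Analyses in the Critical Dimension

We begin with upper bounds. Part (i) below is the classical covering bound. Part (ii) shows what one invariant direction gains.

**Lemma 3.** *Let $Q'$ be a distribution on a compact set whose $2^{-j}$-separated subsets have at most $C2^{dj}$ points for every $j\ge0$. Let $N\ge2$.*

*(i) If $d=2$, then $\omega_N(Q')\lesssim N^{-1/2}\log N$.*

*(ii) If $d=1$ and $Q$ is the product of $Q'$ with the uniform distribution on an interval, then $\omega_N(Q)\lesssim N^{-1/2}(\log N)^{3/4}$.*

The first theorem requires no self-similarity.

**Theorem 1** (Lower bounds from tangent measures)**.** *Let $P$ be 2-regular, $p\ge1$ and $j\in\{0,1,2\}$. Suppose that $\kappa(x)\le j$ on a set of positive outer $P$-measure. Then, for all $N\ge2$,*
$$\frac{(\log N)^{1-j/4}}{\sqrt N}\lesssim\mathbb E[\zeta_p(P,P_N)]\lesssim\frac{\log N}{\sqrt N}.$$

The hypothesis always holds for $j=2$. The other two cases can be read as rigidity statements.

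**Corollary 1** (Rigidity)**.** *Let $P$ be 2-regular and $p\ge1$.*

*(i) If $\liminf_N\sqrt N\,\mathbb E[\zeta_p(P,P_N)]/\log N=0$, then $P$-almost every point has a tangent measure that is invariant along a line.*

*(ii) If $\liminf_N\sqrt N\,\mathbb E[\zeta_p(P,P_N)]/(\log N)^{3/4}=0$, then $P$-almost every point has a flat tangent measure.*

For a ball $B$ centered in $\Xi$, write $P^B=P(\,\cdot\mid B)$. The next theorem is the main result.

**Theorem 2** (Trichotomy)**.** *Let $P$ be 2-regular and $p\ge1$. Then, for all $N\ge2$,*
$$\inf_{\substack{B=B(x,r)\\ x\in\Xi,\ 0<r\le\operatorname{diam}\Xi}}\frac1r\,\mathbb E[\zeta_p(P^B,P^B_N)]\asymp\frac{(\log N)^{1-\kappa/4}}{\sqrt N}.\tag{4}$$
*If, in addition, $\Xi$ is quasi-self-similar, then*
$$\mathbb E[\zeta_p(P,P_N)]\asymp\frac1{\sqrt N}\times\begin{cases}(\log N)^{1/2},&\kappa=2,\\(\log N)^{3/4},&\kappa=1,\\ \log N,&\kappa=0.\end{cases}\tag{5}$$
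*The constants depend only on $P$ and $p$.*

Lemma 3 and Theorems 1 and 2 are proved in Appendix A.

**Remark 1.** *The following heuristic may help in reading the proof for $\kappa=1$. Consider $n\asymp\log N$ scales and a transport flow of normalized cost $T$. Where the support is almost invariant in exactly one direction, it splits into separated tubes. A tube of relative length $\Lambda$ contains a sampling imbalance of order $\sqrt\Lambda$.*

*At a typical scale, the flow can remove $\Lambda T/n$ through the gaps around the tube, because gaps at different scales are essentially disjoint. It can remove $T/\sqrt n$ through the ends, by a martingale estimate. The choice $\Lambda=\sqrt n$ then forces $T\gtrsim n^{3/4}$.*

## 4. Applications

### 4.1. Self-Similar Distributions

Let $\Xi$ be a self-similar set of dimension $d>0$ satisfying the open set condition, and let $P$ be its normalized Hausdorff measure. Then $P$ is $d$-regular [19]. Every ball centered in $\Xi$ contains a similar copy of $\Xi$ of comparable size, so $\Xi$ is quasi-self-similar. Thus (5), together with the known cases $d\ne2$, gives the order of the error for every such $P$.

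**Proposition 1.** *All three cases of (5) occur in $\mathbb R^3$. The logarithmic exponent is:*

- *$1/2$ for a square;*
- *$3/4$ for $[0,1]\times\mathcal C$, where $\mathcal C$ is the planar four-corner Cantor set with ratio $1/4$;*
- *$1$ for the Sierpiński tetrahedron.*

**Proof.** All three sets are self-similar of dimension two and satisfy the open set condition. The square has flat tangent measures.

For the product, tangent measures at points of $\{1/2\}\times\mathcal C$ are invariant along the first axis. Every blow-up limit is supported in a set $\mathbb R\times\mathcal C'$ with $\mathcal C'$ totally disconnected, since the gaps of $\mathcal C$ have a fixed relative size. Such a set contains no plane, so $\kappa=1$.

The cells of one generation of the tetrahedron are lattice translates of each other and meet only at vertices. Hence the support of each blow-up limit is a locally finite union of copies of the set that meet only at vertices. A line that lies in this support and meets a copy must pass through one of the copy's four vertices. Invariance along a line would therefore cover the copy by four lines, which is impossible. Thus $\kappa=0$. □

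### 4.2. Distributions with Unbounded Support

The same rates hold for a class of unbounded distributions, with the order $p$ entering only through a tail condition.

**Proposition 2.** *Let $P$ be 2-regular with quasi-self-similar support $\Xi$. For $i\ge0$, let $S_i:\Xi\to B(0,R_i)$ be $R_i$-Lipschitz, where $R_i\ge1$ and $S_0$ is the identity. Let $P^*=\sum_i\pi_i\,P\circ S_i^{-1}$ be a mixture with $\pi_0>0$ and $\sum_i\sqrt{\pi_i}R_i^p<\infty$. Then, for $N\ge2$,*
$$\mathbb E[\zeta_p(P^*,P^*_N)]\asymp N^{-1/2}(\log N)^{1-\kappa/4}.$$

**Proof.** The lower bound follows from (3) and (5) for large $N$, and then from monotonicity for all $N$.

For the upper bound, normalize each test function $g$ to vanish at a fixed point of $\Xi$. Then $g\circ S_i$ is $R_i^p$-Lipschitz and bounded by $CR_i^p$. Let $M_i$ count the samples from component $i$. Conditioning on these counts gives
$$N\,\mathbb E[\zeta_p(P^*,P^*_N)]\lesssim\sum_iR_i^p\,\mathbb E\big[M_i\,\omega_{M_i}(P)+|M_i-N\pi_i|\big].$$
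By (5), the $i$th expectation is at most $C\sqrt{N\pi_i}(\log N)^{1-\kappa/4}$. □

### 4.3. The Radius of an FM Ambiguity Set

Following [2,20], consider the distributionally robust problem
$$v_N(r)=\inf_{x\in\mathcal X}\ \sup_{Q:\ \zeta_p(Q,P_N)\le r}\mathbb E_Q[g(x,\xi)].$$
Its finite sample guarantee is the event $\mathbb E_P[g(x_N,\xi)]\le v_N(r)$, where $x_N$ is an optimal solution. We determine the order of the smallest radius that secures this guarantee for all losses and decision sets.

**Proposition 3.** *Let $P$ be 2-regular with quasi-self-similar support, and put $\varrho_N=N^{-1/2}(\log N)^{1-\kappa/4}$. There are $c,C>0$ such that, for $N\ge2$, both assertions below hold with probability at least $1-2\exp(-c(\log N)^{2-\kappa/2})$.*

*(i) If $r\ge C\varrho_N$, the guarantee holds for every loss and every optimal solution.*

*(ii) If $r\le c\varrho_N$, it fails for a fixed problem with a compact convex decision set in $C(\Xi)$ and a loss that is linear in $x$ and satisfies $g(x,\cdot)\in\mathcal G_p$.*

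**Proof.** Changing one sample changes $\zeta_p(P,P_N)$ by $O(1/N)$. The bounded differences inequality [21] and (5) give $c\varrho_N<\zeta_p(P,P_N)\le C\varrho_N$ with the stated probability. In case (i), the ball then contains $P$.

For (ii), take $\mathcal X=\{x\in\mathcal G_p:\int x\,dP=0\}$ and $g(x,\xi)=x(\xi)$. Every decision has true cost zero, whereas $v_N(r)\le r-\zeta_p(P,P_N)<0$. □

## 5. Concluding Remarks

In dimension two, the growth of the masses of balls does not determine the rate of empirical approximation. For regular distributions on quasi-self-similar sets, the missing information is the single integer $\kappa$. Each invariant direction saves a factor $(\log N)^{1/4}$.

Without quasi-self-similarity, (4) still gives the exact best local rate, but the two global bounds in Theorem 1 need not meet. It also remains open whether the normalized error in (5) converges, and what replaces $\kappa$ for distributions that are not Ahlfors regular.

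## Appendix A

By (1), it suffices to treat $\mathbb D_W$. We rescale so that $\operatorname{diam}\Xi=1$.

### A.1. Upper Bounds

**Proof of Lemma 3.** We start with (ii), taking the interval to be $[0,1]$. Put $n=\lceil\log_2N\rceil$. Choose maximal $2^{-j}$-separated sets and link each point to a nearest point of the preceding set. This produces nested partitions of levels $0,\dots,n$, where level $j$ has $O(2^j)$ cells of diameter $O(2^{-j})$.

Let $(h_{j,i})_i$ be an orthonormal basis of the $j$th martingale difference space in $L^2(Q')$, with the constants included at level $0$. Let $(c_l)_{l\ge0}$ be the cosine basis of $L^2[0,1]$.

Let $f$ be 1-Lipschitz and vanish at a fixed point. Averaging over the cells of level $n$ changes $f$ by $O(1/N)$ on all cells of positive mass. On these cells, the averaged function has a uniformly convergent expansion $\sum f_{l,j,i}\,c_lh_{j,i}$. The Lipschitz condition in each of the two variables gives
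$$\sum_{l,j,i}l^2f_{l,j,i}^2\lesssim1,\qquad\sum_{l,i}f_{l,j,i}^2\lesssim4^{-j}\quad(0\le j\le n).$$
Therefore $\sum(l^2+4^j/n)f_{l,j,i}^2\lesssim1$. The empirical mean of each basis function has variance at most $1/N$. The Cauchy–Schwarz inequality now yields
$$\sqrt N\,\omega_N(Q)\lesssim1+\Big(\sum_{j=0}^n2^j\sum_{l\ge0}\frac1{l^2+4^j/n}\Big)^{1/2}\lesssim1+\Big(\sum_{j=0}^n(n2^{-j}+\sqrt n)\Big)^{1/2}\lesssim n^{3/4}.$$

For (i), omit the interval. There are now $O(4^j)$ basis functions at level $j$, and the sum under the square root is $O(n^2)$. □

### A.2. The Transport Flow

Fix $x_0\in\Xi$ and $r_0\le1$. Put
$$\mu=P_{x_0,r_0},\qquad E=\operatorname{supp}\mu,\qquad B_0=B(0,1),\qquad Q=\mu(\,\cdot\mid B_0).$$
Fix also $\delta\in(0,1/100]$ and $D=3/\delta$. In the quantitative estimates of Sections A.2–A.5, constants depend only on $s$, $C_0$ and $\delta$, and $N$ exceeds a threshold depending only on these quantities.

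Let $\nu=(N\mu(B_0))^{1/2}(Q_N-Q)$. Choose an optimal plan from $Q$ to $Q_N$ measurably in the sample [22] (Corollary 5.22). Superposing its oriented transport segments gives a random $\mathbb R^s$-valued measure $u$ with
$$\nu(f)=\int\nabla f\cdot du\quad(f\in C^1),\qquad T:=\mathbb E\|u\|\lesssim\sqrt N\,\omega_N(Q).\tag{A1}$$
Here $\|u\|$ is the total variation. Our aim is to bound $T$ from below.

Let $n=\lfloor\frac18\log_2N\rfloor$, $K=\{n+1,\dots,2n\}$ and $r_k=2^{-k}$ for $k>n$. For $k\in K$, push $\mu$, $u$ and $\nu$ forward under $z\mapsto z/r_k$, and multiply them by $r_k^{-2}$, $r_k^{-2}$ and $r_k^{-1}$, respectively. Call the results $\mu_k$, $u_k$ and $\nu_k$. The identity in (A1) holds for $\nu_k$ and $u_k$.

Set $E_k=\operatorname{supp}\mu_k$ and $O_k=\{y:\operatorname{dist}(y,E_k)<1\}$. For a nonnegative function $G$ on the disjoint union $O$ of the sets $O_k$, define
$$\langle G\rangle=\sum_{k\in K}r_k^2\int_{O_k}G(y)\,dy.$$
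Let $O^\circ$ consist of the points $y\in O_k$, $k\in K$, with $|r_ky|\le3/4$.

We need two facts about the noise. First, $\mathbb E\,\nu_k(f)^2\le\int f^2d\mu_k$ for every deterministic $f$. Second, suppose that $f$ is deterministic, $|f|\le1$, $\int f^2d\mu_k\gtrsim1$, and $f$ is supported in $B(y,n)$ for some $y\in O^\circ\cap O_k$. Then
$$\mathbb P\big(|\nu_k(f)|\ge\tfrac1{10}\|f\|_{L^2(\mu_k)}\big)\ge\tfrac34.\tag{A2}$$
Indeed, in the original coordinates the support lies in $B_0$ and has $Q$-mass at most $1/2$. The variance of $\nu_k(f)$ is therefore at least $\frac12\int f^2d\mu_k$. The Berry–Esseen error is $O(1/(r_k\sqrt N))=O(N^{-1/4})$, which proves (A2).

Let $\psi(t)=t^2/2$ on $[0,1]$ and $\psi(t)=t-1/2$ for $t>1$. This function is convex, with $\psi(t)\le t$ and $\psi(Ct)\le C^2\psi(t)$ for $C\ge1$. The next lemma is deterministic.

**Lemma A1.** *There are measurable functions $b:O\to\mathbb R^s$ and $\alpha,h:O\to[0,\infty)$ with the following properties. For $y\in O_k$ and every Lipschitz vector field $\varphi$ vanishing outside $B(y,D)$,*
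$$\Big|\int\varphi\cdot du_k-b(y)\cdot\!\int\varphi\,d\mu_k\Big|\le\alpha(y)\operatorname{Lip}\varphi,\qquad\int_{B(y,D)}\operatorname{dist}(z,E_k)\,d|u_k|(z)\le h(y).\tag{A3}$$
*Moreover, for all $A,\Lambda\ge1$,*
$$\langle h\rangle\lesssim\|u\|,\qquad\langle|b|\rangle\lesssim n\|u\|,\qquad\Big\langle\psi\Big(\frac{\alpha}{A+|b|/\Lambda}\Big)\Big\rangle\lesssim\frac\Lambda A\|u\|.\tag{A4}$$

**Proof.** *Step 1: moving the flow onto $E$.* Write $d(z)=\operatorname{dist}(z,E)$ and $r_*=2^{-2n}$. For any $k>n$, restrict $u$ to $\{d\le2Dr_k\}$, and spread the mass at each $z$ according to $\mu$ conditioned on $B(z,d(z)+r_*)$. This ball has positive $\mu$-measure. The result has the form $g_k\mu$, where
$$\|g_k\|_{L^1(\mu)}\le\|u\|,\qquad\sum_{k>n}\|g_k-g_{k+1}\|_{L^1(\mu)}\le\|u\|.$$
For $y\in O_k$, put
$$h(y)=r_k^{-3}\int_{B(r_ky,4Dr_k)\cap\{d\le2Dr_k\}}(d+r_*)\,d|u|.$$
This satisfies the second inequality in (A3). By Fubini's theorem and summation of geometric series,
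$$\langle h\rangle\lesssim\int\sum_{k\in K}\mathbf 1_{\{d\le2Dr_k\}}\frac{d+r_*}{r_k}\,d|u|\lesssim\|u\|.$$
The restriction does not change $u$ on $B(r_ky,Dr_k)$, and mass moves by at most $d+r_*\le3Dr_k$. Hence replacing $u$ by $g_k\mu$ changes $\int\varphi\cdot du_k$ by at most $h(y)\operatorname{Lip}\varphi$.

*Step 2: local averages.* Use the $3^s$ dyadic systems with cubes
$$7Dr_k\big([0,1)^s+l+(-1)^kt\big),\qquad l\in\mathbb Z^s,$$
one for each $t\in\{0,\frac13,\frac23\}^s$. Each system is nested. For $y\in O_k$, the ball $B(r_ky,Dr_k)$ lies in a cube $I$ of generation $k$ in at least one system. Choose the first such system, and note that $\mu(I)\asymp r_k^2$.

Let $\mathsf E_k$ denote conditional expectation with respect to $\mu$ and generation $k$ of this system. Let $b(y)$ be the value of $\mathsf E_kg_k$ on $I$, and set
$$\alpha_I=\sum_{j\ge1}\frac{2^{-j}}{\mu(I)}\int_I|\mathsf E_{k+j}g_k-\mathsf E_kg_k|\,d\mu.$$
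Expand $g_k-\mathsf E_kg_k$ into martingale differences. The field $\varphi(\cdot/r_k)$ oscillates by $O(2^{-j}\operatorname{Lip}\varphi)$ on cubes of generation $k+j$. Thus (A3) holds with $\alpha(y)=C\alpha_I+h(y)$.

The points $y$ assigned to one cube $I$ have bounded volume, so their weight in $\langle\cdot\rangle$ is $O(\mu(I))$. This gives $\langle|b|\rangle\lesssim n\|u\|$.

*Step 3: a convexity estimate.* Let $w(t)=A+t/\Lambda$. Define $\Phi(z)=\phi(|z|)$ by $\phi(0)=\phi'(0)=0$ and $\phi''=w^{-2}$. Then $\Phi$ is nonnegative and $(\Lambda/A)$-Lipschitz. Since $\phi''$ decreases, the Hessian of $\Phi$ at $z$ is at least $w(|z|)^{-2}$ times the identity.

If $|z-b|\le w(|b|)$, then $w(|z|)\le2w(|b|)$. Taylor's formula therefore gives, for all $z$ and $b$,
$$\Phi(z)-\Phi(b)-\nabla\Phi(b)\cdot(z-b)\ge\tfrac14\,\psi\big(|z-b|/w(|b|)\big).$$
Fix one dyadic system and put $J_k=\int\Phi(\mathsf E_kg_k)\,d\mu$, so that $0\le J_k\le(\Lambda/A)\|u\|$. The linear term has integral zero, and we obtain
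$$\frac14\int\psi\Big(\frac{|\mathsf E_{k+j}g_k-\mathsf E_kg_k|}{w(|\mathsf E_kg_k|)}\Big)d\mu\le J_{k+j}-J_k+\frac\Lambda A\|g_k-g_{k+j}\|_{L^1(\mu)}.$$
The sum of the right-hand side over $k\in K$ is at most $2j(\Lambda/A)\|u\|$.

Now apply Jensen's inequality to the averages defining $\alpha_I$, and sum over $j$ and the finitely many systems. This proves the last bound in (A4) for the term $C\alpha_I$. The term $h$ contributes $O(\langle h\rangle/A)$. □

### A.3. Two Local Tests

Fix a smooth radial probability density that is positive exactly on the open unit ball, and let $\rho$ be its rescaling to radius $\delta$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $B(0,1/\delta)$ and supported in $B(0,2/\delta)$. For $\mu_k$, and likewise for any blow-up of $P$, define
$$q_1=\mu_k*\rho,\qquad q=q_1*\rho,\qquad M(y)=\int\chi(z-y)^2\,\nabla q_1(z)\nabla q_1(z)^\top dz.$$
Let $\lambda_1(y)\le\lambda_2(y)$ be the two smallest eigenvalues of $M(y)$, and put $\gamma=\sqrt{\lambda_1}$. Thus $\gamma(y)$ measures how far the smoothed measure is from being invariant along a line near $y$.

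The first two derivatives of $q_1$ and $q$ are bounded. Since $\gamma(y)=\min_{|e|=1}\|\chi(\cdot-y)\partial_eq_1\|_{L^2}$, the function $\gamma$ is Lipschitz. By the Cauchy–Schwarz inequality,
$$|\partial_eq(z)|\lesssim(e^\top M(y)e)^{1/2}\qquad(|z-y|\le10).\tag{A5}$$
By regularity, there is $c_1>0$ such that
$$q\ge5c_1\ \text{ where }\operatorname{dist}(\cdot,E_k)\le\delta/2,\qquad q=0\ \text{ where }\operatorname{dist}(\cdot,E_k)\ge2\delta.\tag{A6}$$

**Lemma A2.** *(i) There is $c>0$ such that $\mathbb P(\alpha(y)\ge c)\ge3/4$ for each $y\in O^\circ$.*

*(ii) There are random variables $\beta(y)\ge0$ with $\mathbb E\beta(y)\lesssim1$ such that*
$$\gamma(y)|b(y')|\lesssim\alpha(y')+\beta(y)\qquad(y,y'\in O_k,\ |y-y'|\le1).\tag{A7}$$

**Proof.** (i) By regularity, $E_k\cap B(y,2)$ contains $s+1$ points separated by a fixed positive distance. Take disjoint smooth bumps around them. Some linear combination $f$, whose largest coefficient has modulus one, satisfies the $s$ equations $\int\nabla f\,d\mu_k=0$. It has $|f|\le1$, $\int f^2d\mu_k\gtrsim1$ and $\operatorname{Lip}\nabla f\lesssim1$. By (A1) and (A3), $|\nu_k(f)|\lesssim\alpha(y)$. Now apply (A2).

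(ii) For $|z-y|\le2/\delta$, use (A3) at $y'$ with the gradient of $\rho(z-\cdot)$. This gives
$$|b(y')\cdot\nabla q_1(z)|\lesssim\alpha(y')+|\nu_k(\rho(z-\cdot))|.$$
Take the $L^2$ norm in $z$ with weight $\chi(z-y)^2$, and let $\beta(y)$ be the norm of the last term. The variance bound gives $\mathbb E\beta(y)^2\lesssim1$. □

### A.4. Separated Tubes

For a given blow-up, a point $y$ and a unit vector $e$, we call $(y,e)$ **split** if there are three disjoint relatively open sets $V_1,V_2,V_3\subseteq e^\perp\cap B(0,3)$ such that, for each $j$:

- $q=0$ on $y+\partial V_j$, where the boundary is taken in $e^\perp$;
- the support contains a point $y+v_j+t_je$ with $|t_j|\le1$, $v_j\in e^\perp$ and $e^\perp\cap B(v_j,7\delta)\subseteq V_j$.

At precision $\delta$, a blow-up is of **type 0** if $\gamma(y)>\delta$ for all $|y|\le\delta$. It is of **type 1** if every pair $(y,e)$ with $|y|\le\delta$ and $e^\top M(y)e\le\delta^2$ is split. Every blow-up is of **type 2**.

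**Lemma A3.** *Let $X$ be $\Xi$ or a single typical point, and let $\kappa(X)\le j$. There is $\delta(X)>0$ such that $P_{x,r}$ is of type $j$ at precision $\delta$ whenever $x\in X$ and $r\le\delta\le\delta(X)$.*

**Proof.** Let $j\le1$, and suppose that the assertion fails along a sequence $(\delta_i,x_i,r_i,y_i,e_i)$ with $\delta_i\to0$. We may assume that $P_{x_i,r_i}\to m\in\operatorname{Tan}(X)$ and $e_i\to e$. Let $q_{1,i}$ be the corresponding smoothed densities. For a smooth compactly supported $f$ and large $i$,
$$\Big|\int\partial_{e_i}f\;q_{1,i}\,dz\Big|\le\|f\|_{L^2}\,\delta_i.$$
Hence $\int\partial_ef\,dm=0$, so $m$ is invariant along $e$. For $j=0$ this is a contradiction.

Let $j=1$. Then $m$ is the product of length on $\mathbb Re$ and a measure $m'$ on $e^\perp$. Put $F=\operatorname{supp}m'$. We have $0\in F$ and $m'(B(v,r))\asymp r$ for $v\in F$. Thus $m'$ is comparable to $\mathcal H^1$ on $F$, and $F$ has no isolated points.

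We claim that $F$ contains no nondegenerate continuum. Such a continuum would have finite length and so would contain a rectifiable arc $\Gamma$ [23] (Chapter 3). At almost every $v\in\Gamma$, the following hold:

- the one-dimensional blow-ups of $\mathcal H^1|_\Gamma$ converge to length on a line;
- $v$ is a Lebesgue point of the density of $m'|_\Gamma$;
- $m'(B(v,r)\setminus\Gamma)=o(r)$.

The tangent measure of $m$ at such a point is flat. By Lemma 1(ii), this contradicts $\kappa(X)\le1$.

Compact subsets of $F$ are therefore totally disconnected, and each point of $F$ has arbitrarily small compact, relatively open neighborhoods. Choose three disjoint nonempty sets $F_1,F_2,F_3\subseteq B(0,1)$ of this kind. Choose $d_0\in(0,1]$ with $\operatorname{dist}(F_l,F\setminus F_l)\ge d_0$ for each $l$.

Let $V_l$ be the open $d_0/2$-neighborhood of $F_l$ in $e^\perp$. These sets are disjoint, and their boundaries are at distance at least $d_0/2$ from $\operatorname{supp}m$. Move them by rotations that send $e$ to $e_i$ and tend to the identity. Since the supports converge and $\delta_i\to0$, the pair $(y_i,e_i)$ is split for large $i$. This is a contradiction. □

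We next follow the three pieces along a curve. By (A5), there is $c_2>0$ such that $e^\top M(y)e\ge c_2$ whenever $|\partial_eq|\ge c_1/3$ somewhere in $B(y,10)$. On the open set
$$O_k'=\{y\in O_k:\ \lambda_1(y)<c_2/4,\ \lambda_2(y)>c_2/2\},$$
the unit eigenvector $e(y)$ for $\lambda_1(y)$ is locally smooth up to sign. Differentiating $\chi^2$ and using the Cauchy–Schwarz inequality gives $|(\partial_iM)e|\lesssim\gamma$. Because of the spectral gap,
$$|\nabla e|\lesssim\gamma\quad\text{on }O_k'.\tag{A8}$$

**Lemma A4.** *There is a constant $\varepsilon\in(0,\delta]$ with the following property. Suppose that $\operatorname{dist}(y,E_k)\le\delta/2$ and $\gamma(y)\le\varepsilon$, and that $(y,e_0)$ is split, where $e_0$ is a unit eigenvector for $\lambda_1(y)$. Then $y\in O_k'$. The unit-speed integral curve $\sigma$ of $\pm e$ with $\sigma(0)=y$ and $\sigma'(0)=e_0$ exists in $O_k'$ as long as $\int_0^\tau\gamma(\sigma)\le\varepsilon$.*

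*Suppose further that this bound holds up to a time $\ell\ge100$. Let $y_\pm=\sigma(\tau_\pm)$, where $\tau_-\in[0,\ell/3]$ and $\tau_+\in[2\ell/3,\ell]$. Then there is a smooth function $f$, supported within distance $3$ of $\sigma([0,\ell])$, such that*
$$|f|\le1,\qquad\int f^2d\mu_k\gtrsim\ell,\qquad\nabla f=\varphi_-+\varphi_++\varphi_0.$$
*Here $\varphi_\pm$ is supported in $B(y_\pm,5)$, and*
$$\operatorname{Lip}\varphi_\pm\lesssim1,\qquad\int\varphi_\pm\,d\mu_k=0,\qquad|\varphi_0|\lesssim\operatorname{dist}(\cdot,E_k)\,\mathbf 1_{\operatorname{supp}f}.$$

**Proof.** Take $\varepsilon$ sufficiently small. By (A5) and (A6), $q(y+v_j)\ge4c_1$. At $\tau=0$, and for as long as the curve exists with $\int_0^\tau\gamma(\sigma)\le\varepsilon$, (A5) gives
$$|q(\sigma(\tau)+v)-q(y+v)|\le c_1\qquad(|v|\le3).$$
Consequently,
$$q(\sigma(\tau))\ge4c_1,\qquad q(\sigma(\tau)+v_j)\ge3c_1,\qquad q\le c_1\ \text{ on }\sigma(\tau)+\partial V_j.\tag{A9}$$

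The first inequality keeps the curve within $2\delta$ of $E_k$. For a unit vector $e'\perp e_0$, the ray from $v_1$ in direction $e'$ meets $\partial V_1$ within distance $6$. By (A9), $|\partial_{e'}q|\ge c_1/3$ somewhere in $B(\sigma(\tau),3)$. The min-max principle then gives $\lambda_2(\sigma(\tau))\ge c_2$.

Also $\gamma(\sigma(\tau))\lesssim\sqrt\varepsilon$, because $\gamma\circ\sigma$ is Lipschitz, starts at or below $\varepsilon$, and has integral at most $\varepsilon$. So the curve starts and stays in a closed subset of $\mathbb R^s$ contained in $O_k'$. This proves the existence assertion.

By (A8), we may assume that $|\sigma'-e_0|\le1/10$. Call $(z-y)\cdot e_0$ the height of $z$. Height increases along $\sigma$ at rate at least $9/10$. Hence every point of the open slab between the heights of $\sigma(0)$ and $\sigma(\ell)$ is uniquely of the form $\sigma(\tau)+v$ with $v\perp e_0$. Define the disjoint tubes
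$$U_j=\{\sigma(\tau)+v:\ 0<\tau<\ell,\ v\in V_j\}.$$

Let $\Theta$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,2c_1]$ and to $1$ on $[3c_1,\infty)$. By (A9), $\Theta(q)$ vanishes near the lateral boundary of each tube. Thus $f_j=\Theta(q)\mathbf 1_{U_j}$ is smooth in the slab, with bounded first and second derivatives. By (A6), $\nabla f_j$ vanishes within distance $\delta/2$ of $E_k$. Therefore $|\nabla f_j|\lesssim\operatorname{dist}(\cdot,E_k)$.

Let $\theta$ be a smooth function of height with values in $[0,1]$ and bounded first and second derivatives. Choose it to be supported strictly between the heights of $y_-$ and $y_+$, and equal to $1$ there except within distance $1$ of these two heights. Set
$$f=\theta\sum_{j=1}^3a_jf_j,\qquad\varphi_0=\theta\sum_{j=1}^3a_j\nabla f_j.$$
The remainder $\nabla f-\varphi_0$ is the sum of two fields $\varphi_\pm$ parallel to $e_0$, one near each end. The conditions $\int\varphi_\pm d\mu_k=0$ are two linear equations in three unknowns. Choose a solution with $\max_j|a_j|=1$.

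It remains to bound $\int f^2d\mu_k$. Fix $j$ with $|a_j|=1$ and an integer $\tau\in[\ell/3+3,\,2\ell/3-3]$. By (A9), some $x\in E_k$ lies within $2\delta$ of $\sigma(\tau)+v_j$. Every point of $B(x,\delta/2)$ has its $v$-coordinate within $7\delta$ of $v_j$, so this ball lies in $U_j$. On it, $|f|=1$. These balls are disjoint for different $\tau$, and each has mass bounded below. □

### A.5. The Lower Bound

For a curve as in Lemma A4, let $\ell$ be the largest $\tau\le\sqrt n$ with $\int_0^\tau\gamma(\sigma)\le\varepsilon$. Thus either $\ell=\sqrt n$ or $\int_0^\ell\gamma(\sigma)=\varepsilon$. Both $\sigma$ and $\ell$ are deterministic. For $\Lambda\ge1$, put
$$G_\Lambda=\psi\Big(\frac\alpha{\sqrt\Lambda+|b|/\Lambda}\Big)+\sqrt\Lambda\Big(h+\frac{|b|}n\Big).$$
By (A4),
$$\langle\mathbb EG_\Lambda\rangle\lesssim\sqrt\Lambda\,T.\tag{A10}$$

**Lemma A5.** *Suppose that such a curve starts in $O^\circ$, with $\ell\ge100$ and $\Lambda\le\ell<2\Lambda$. Then*
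$$\frac1\ell\int_0^\ell\mathbb EG_\Lambda(\sigma(\tau))\,d\tau\gtrsim1.$$

**Proof.** Suppose that this average is at most a small number $\eta$. Divide $[0,\ell]$ into $\lceil\ell\rceil$ equal intervals. In the $i$th interval, choose a deterministic point $y_i=\sigma(\tau_i)$ at which $\mathbb EG_\Lambda$ is at most its average over that interval. Then $\sum_i\mathbb EG_\Lambda(y_i)\lesssim\eta\Lambda$.

Among these points, choose $y_-$ in the first third and $y_+$ in the last third with $\mathbb EG_\Lambda(y_\pm)\lesssim\eta$. Let $f$ be the deterministic function from Lemma A4.

By Markov's inequality, with probability at least $1/2$,
$$\sum_iG_\Lambda(y_i)\lesssim\eta\Lambda,\qquad G_\Lambda(y_\pm)\lesssim\eta,\qquad\int_0^\ell\beta(\sigma(\tau))\,d\tau\lesssim\Lambda.\tag{A11}$$
Work on this event. Let $t_-$ and $t_+$ be the minimum and the maximum of $|b(y_i)|$, and let $\Sigma=\sum_i\alpha(y_i)$. Jensen's inequality for $\psi$ and the first bound in (A11) give
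$$\Sigma\lesssim\sqrt\eta\,\Lambda\big(\sqrt\Lambda+t_+/\Lambda\big)=\sqrt\eta\,(\Lambda^{3/2}+t_+).\tag{A12}$$

Consecutive points $y_i$ are at distance at most $2$. Testing (A3) at both points with a bump that equals $1$ on $B(y_i,2)$ gives
$$|b(y_i)-b(y_{i+1})|\lesssim\alpha(y_i)+\alpha(y_{i+1}).$$
Hence $t_+\le t_-+C\Sigma$.

If $\ell<\sqrt n$, integrating (A7) along the curve gives $\varepsilon t_-\lesssim\Sigma+\Lambda$. If $\ell=\sqrt n$, then (A11) gives $t_-\lesssim n/\sqrt\Lambda\lesssim\Lambda^{3/2}$. In both cases, $t_+\lesssim\Sigma+\Lambda^{3/2}$. For small $\eta$, (A12) now implies $t_+\lesssim\Lambda^{3/2}$.

It follows from (A11) that $\alpha(y_\pm)\lesssim\sqrt{\eta\Lambda}$ and $\sum_ih(y_i)\lesssim\eta\sqrt\Lambda$. The balls $B(y_i,4)$ cover the support of $f$. Thus (A1), (A3) and Lemma A4 yield
$$|\nu_k(f)|\lesssim\alpha(y_-)+\alpha(y_+)+\sum_ih(y_i)\lesssim\sqrt{\eta\Lambda}.$$
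This holds with probability at least $1/2$. However, (A2) gives $|\nu_k(f)|\gtrsim\sqrt\Lambda$ with probability at least $3/4$. The two events intersect, so $\eta$ is bounded below. □

**Proposition A1.** *Let $j\in\{0,1,2\}$ and $H\subseteq E\cap B(0,1/4)$. Suppose that $\mu_{x,r_k}$ is of type $j$ at precision $\delta$ for all $x\in H$ and $k\in K$. Then*
$$T\gtrsim\mu^*(H)\,n^{1-j/4},$$
*where $\mu^*$ denotes outer measure.*

**Proof.** Let $Y\subseteq O^\circ$ consist of the points $y\in O_k$, $k\in K$, with $\operatorname{dist}(r_ky,H)<\delta r_k/2$. A maximal $r_k$-separated subset of $H$ has at least $\mu^*(H)/(C_0r_k^2)$ points. Hence $\langle\mathbf 1_Y\rangle\gtrsim n\mu^*(H)$, and it suffices to prove
$$\langle\mathbf 1_Y\rangle\lesssim n^{j/4}T.\tag{A13}$$

*Case $j=2$.* If $\alpha\ge c$, then either $|b|\ge\sqrt n$ or $\alpha/(1+|b|/\sqrt n)\ge c/2$. Lemma A2(i) therefore gives
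$$\mathbb E\Big[\psi\Big(\frac\alpha{1+|b|/\sqrt n}\Big)+\frac{|b|}{\sqrt n}\Big]\gtrsim1\quad\text{on }O^\circ.$$
Integrate, and apply (A4) with $A=1$ and $\Lambda=\sqrt n$.

*Case $j=0$.* Let $Z=\{y\in O^\circ:\gamma(y)\ge\varepsilon/200\}$. For $y\in Z$, with probability at least $1/2$ we have both $\alpha(y)\ge c$ and $\beta(y)\lesssim1$. On this event, (A7) gives $1+|b(y)|\lesssim\alpha(y)$. Applying (A4) with $A=\Lambda=1$, we obtain
$$\langle\mathbf 1_Z\rangle\lesssim T.\tag{A14}$$
This estimate holds for every type. For type 0 we have $Y\subseteq Z$, which proves (A13).

*Case $j=1$.* The points of $Y$ with $\gamma>\varepsilon$ are covered by (A14). Lemma A4 applies at every other point $y\in Y$. Choose the sign of the initial direction measurably, and write $\sigma_y$ and $\ell(y)$ for the curve and its length. These curves stay in $O^\circ$, because $r_k\sqrt n$ is small.

The curves are trajectories of a smooth vector field on the double cover $\{(y,\pm e(y))\}$ of $O'_k$. For fixed $\tau$, the map $y\mapsto\sigma_y(\tau)$ is therefore at most two-to-one. For $\tau\le\ell(y)$, the Jacobian of the flow is $\exp\int_0^\tau\operatorname{div}e$, which is bounded below by (A8). Thus, for every $G\ge0$,
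$$\big\langle\mathbf 1_{\{\ell(y)\ge\tau\}}\,G(\sigma_y(\tau))\big\rangle\lesssim\langle G\rangle.\tag{A15}$$

If $\ell(y)<100$, then $\int_0^{\ell(y)}\gamma(\sigma_y)=\varepsilon$. Since $\gamma$ is bounded, the curve spends a time $\gtrsim1$ in $Z$. Integrating (A15) over $\tau\in[0,100]$ with $G=\mathbf 1_Z$ shows that these starting points have weight $O(T)$.

Group the remaining points according to $\Lambda\le\ell(y)<2\Lambda$, where $\Lambda\le\sqrt n$ is a power of two. By Lemma A5, (A15) and (A10), one group has weight $O(\sqrt\Lambda\,T)$. The sum over $\Lambda$ is $O(n^{1/4}T)$, which proves (A13). □

### A.6. Proofs of the Theorems

**Proof of Theorem 1.** The upper bound is Lemma 3(i).

For the lower bound, apply Lemma A3 at each typical point $x$ with $\kappa(x)\le j$. By countable subadditivity, there are $\delta\le1/100$ and $x_0\in\Xi$ such that those of these points that lie in $B(x_0,1/4)$ and have $\delta(\{x\})\ge\delta$ form a set of positive outer measure.

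Take $r_0=1$, so that $Q$ is a translate of $P$. For large $N$, all $r_k$ with $k\in K$ are at most $\delta$. Proposition A1 and (A1) then give the lower bound. The monotonicity in Lemma 2 extends it to all $N\ge2$. □

**Proof of Theorem 2.** *Lower bound in (4).* Apply Lemma A3 with $X=\Xi$ and $j=\kappa$. One value of $\delta$ now works for every $x_0$ and $r_0$. Take $H=E\cap B(0,1/4)$, whose mass is at least $1/(16C_0)$. Proposition A1 and (A1) give
$$r_0^{-1}\omega_N\big(P^{B(x_0,r_0)}\big)=\omega_N(Q)\gtrsim N^{-1/2}(\log N)^{1-\kappa/4}.$$
The constant and the threshold for $N$ do not depend on the ball. Monotonicity again covers small $N$.

*Upper bound in (4).* For $\kappa=0$, use Lemma 3(i) with a ball containing $\Xi$. Otherwise, choose $m=\lim P_{x_i,r_i}$ in $\operatorname{Tan}(\Xi)$ that is invariant along a line if $\kappa=1$, and flat if $\kappa=2$. Choose $t\in[1/2,1]$ with $m(\partial B(0,t))=0$, and let $\bar m=m(\,\cdot\mid B(0,t))$.

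After translation and dilation by $1/r_i$, the distributions $P^{B(x_i,tr_i)}$ converge weakly to $\bar m$. Their supports are uniformly bounded, so they also converge in $\mathbb D_W$. By (2), for each fixed $N$,
$$\inf_{x,r}r^{-1}\omega_N\big(P^{B(x,r)}\big)\le2\,\omega_N(\bar m).$$
If $\kappa=1$, then $\bar m$ is dominated by a multiple of a product distribution as in Lemma 3(ii). If $\kappa=2$, it is dominated by a multiple of the uniform distribution on a square, for which $\omega_N\lesssim N^{-1/2}(\log N)^{1/2}$ by [7]. In both cases, (3) gives the required bound.

*Proof of (5).* The lower bound is (4) for a ball containing $\Xi$. For the upper bound, fix $B=B(x,r)$ and a map $S$ as in Definition 2. Since $P$ is comparable to $\mathcal H^2$ on $\Xi$, we have $P\circ S^{-1}\le CP^B$, with $C$ independent of $B$. The inverse of $S$ is $(L/r)$-Lipschitz. Hence (3) gives
$$\omega_N(P)\le\frac Lr\,\omega_N(P\circ S^{-1})\lesssim\frac1r\,\omega_N(P^B)+N^{-1/2}.$$
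Take the infimum over $B$ and apply (4). □
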